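# Lossy compression by tree-like perceptrons with monotonic hidden units: an algebraic criterion for the Shannon bound and a doubly exponential gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lossy compression of Boolean messages of bias $p$ is studied for tree-like perceptrons with random $\pm1$ inputs, $K$ monotonic hidden units with adjustable thresholds, and an arbitrary Boolean output unit. The encoder is optimal, the target distortion obeys $0<D<p\le 1/2$, and the code length tends to infinity at fixed $K$. We prove that some network of this kind saturates the Shannon bound if and only if $\alpha=(p-D)/(1-2D)$ is an algebraic number. For large $K$, the best excess distortion is at most $2^{-2^K/K^{10}}$ for every $\alpha$, and at least $2^{-25\cdot2^K}$ for almost every $\alpha$. If one hidden unit may be non-monotonic, a finite network saturates the bound for every $\alpha$.

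## I. INTRODUCTION

Statistical mechanics has produced several lossy compression schemes whose decoder is a perceptron with random inputs. Hosaka, Kabashima and Nishimori [1] found by the replica method that a simple perceptron with a mirror symmetric transfer function can reach the Shannon bound. Mimura and Okada [2] studied trees of monotonic hidden units for unbiased messages. They found the bound to be reached by the parity tree and missed by the committee tree.

Cousseau, Mimura, Omori and Okada [3] treated biased messages. Here the network must be tuned, because its output needs a prescribed bias. Two of their three networks have non-monotonic hidden units, which can be tuned continuously. The third has monotonic hidden units and a non-monotonic output unit, and its bias takes finitely many values. In the cases examined, with $K\le100$ hidden units, its tuning equation could be solved only for unbiased messages and $K=2$. The Shannon bound was recovered as $K\to\infty$. Later studies of these networks [4,5] retain this limit.

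One may suspect that discreteness is the only difficulty. If each hidden unit has its own threshold, every output bias becomes available. We show that this is not enough, even with an arbitrary output unit, and we determine exactly when a finite network can be optimal. The thresholds must give the right bias and must also form a *critical point* of the bias. Critical values of polynomials with rational coefficients are algebraic. Conversely, we construct an optimal network for every algebraic bias. For almost every bias, we show that the number of hidden units needed to come within $\varepsilon$ of the bound is $(1+o(1))\log_2\log_2(1/\varepsilon)$.

No replica calculation is used, but several ideas are borrowed. The second moment method has been applied to symmetric perceptrons [6] and to lossy compression [7]. Comparison with a planted model is standard for random constraint problems [8], and the role of a vanishing linear response is known for generalized linear models [9]. Qian et al. [10] generate probabilities with doubly exponential precision from a few biased coins, with no criticality constraint. Bubelis [11] realizes algebraic numbers as equilibrium payoffs of finite games, a close analogue of our exact tuning step.

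Section II fixes the compression problem, and Section III gives the model and the results. Section IV reduces the performance of a network to a property of a polynomial. Section V solves the resulting tuning problem, and Section VI discusses the outcome. The longer proofs are in the appendices.

## II. LOSSY COMPRESSION

A message $\mathbf y\in\{-1,1\}^M$ has independent components, equal to $1$ with probability $p$. We write $p(y)$ for this law. A codeword $\mathbf s\in\{-1,1\}^N$ is decoded into $\hat{\mathbf y}(\mathbf s)\in\{-1,1\}^M$. The encoder chooses a codeword minimizing the Hamming distance between $\mathbf y$ and $\hat{\mathbf y}(\mathbf s)$, and $d_{\min}$ denotes this minimum.

Throughout, $0<D<p\le1/2$, and $M,N\to\infty$ with
$$N/M\to R=H_2(p)-H_2(D),$$
where $H_2$ is the binary entropy in bits. By the rate-distortion theorem [12], no code of this rate has average distortion below $D$.

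Let $W(y|\hat y)$ be the channel which flips $\hat y$ with probability $D$. Its output has law $p(y)$ when $\hat y=1$ has probability
$$\alpha=\frac{p-D}{1-2D}\in(0,1/2].$$
We also put $\beta=\ln[(1-D)/D]$.

## III. COMPRESSION USING TREES WITH MONOTONIC HIDDEN UNITS

Divide $\mathbf s$ into $K$ blocks $\mathbf s_l$ of length $b=N/K$. The inputs $\mathbf x_l^\mu$ are independent and uniform on $\{-1,1\}^b$, and independent of the message. The decoder is
$$u_l^\mu=\frac{\mathbf s_l\cdot\mathbf x_l^\mu}{\sqrt b},\qquad \tau_l^\mu=\operatorname{sgn}(u_l^\mu-\theta_l),\qquad \hat y^\mu=2F(\tau_1^\mu,\dots,\tau_K^\mu)-1. \tag{1}$$
The thresholds $\theta_l$ are real, and the output unit $F:\{-1,1\}^K\to\{0,1\}$ is arbitrary. In particular, $F$ can represent any number of further layers.

The non-monotonic function $f_k(u)$ of [1,3] equals $1$ for $|u|\le k$ and $-1$ otherwise. The third network of [3] is the case $\theta_l=0$, $2F-1=f_k(K^{-1/2}\sum_l\tau_l)$.

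The *excess distortion* of a network is
$$\Delta=\limsup_{M\to\infty}\frac{E\,d_{\min}}M-D\ge0,$$
where the average is over messages and inputs. The network saturates the Shannon bound if $\Delta=0$. Let $\Delta_K$ be the infimum of $\Delta$ over the networks (1). Below, "large $K$" means $K\ge K_0(p,D)$.

**Theorem 1.** *If $\alpha$ is algebraic, then for every large $K$ some network (1) saturates the Shannon bound. If $\alpha$ is transcendental, then $\Delta_K>0$ for every $K$.*

**Theorem 2.** *For every $(p,D)$ and large $K$,*
$$\Delta_K\le2^{-2^K/K^{10}}.$$
*If $\alpha$ lies outside a fixed set of Lebesgue measure zero, then for large $K$ also*
$$\Delta_K\ge2^{-25\cdot2^K}.$$
*For these $\alpha$, therefore, $\log_2\log_2(1/\Delta_K)=K+O(\log K)$.*

The lower bounds in both theorems remain true if $F$ and the thresholds vary with $\mu$ and $N$, provided they are chosen before the inputs and the message are drawn. Alternating between several output units is thus of no help.

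**Theorem 3.** *For every $(p,D)$ and large $K$, the Shannon bound is saturated by a tree with one hidden unit $f_k(u)$, $K-1$ hidden units $\operatorname{sgn}(u)$, and a suitable output unit.*

The bias used in the numerical examples of [3] gives a concrete illustration.

**Corollary 4.** *Let $p=1/5$. At every rational distortion $D\in(0,p)$, some network (1) saturates the Shannon bound. At every rational rate $R\in(0,H_2(p))$, none does.*

## IV. ANALYTICAL EVALUATION

We identify a function on $\{-1,1\}^K$ with its multilinear extension. If the hidden units have means $m_1,\dots,m_K$, then $\hat y=1$ has probability $F(\mathbf m)$. The polynomial $F$ has rational coefficients, and $|\partial_lF|\le1/2$ on $[-1,1]^K$.

### A. Lower bound on the distortion

Define the smallest possible mistuning by
$$\delta_K(\alpha)=\min_F\ \min_{\mathbf m\in[-1,1]^K}\ \max\Big\{|F(\mathbf m)-\alpha|,\ \max_l\,(1-m_l^2)|\partial_lF(\mathbf m)|\Big\}.$$
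The minimum exists by compactness.

**Proposition 5.** *Every network (1), with parameters possibly depending on $\mu$ and $N$, satisfies*
$$\liminf_{M\to\infty}\frac{E\,d_{\min}}M-D\ \ge\ \frac{(1-2D)^8}{2^{15}\beta^3}\left(\frac{\delta_K(\alpha)}{K+1}\right)^8. \tag{2}$$
*If the parameters are fixed and $\Pr[\hat y=1]\to A$, then also*
$$\Delta\ge2(1-2D)^4(A-\alpha)^4/\beta^3. \tag{3}$$

The proof is in Appendix A. The derivative $\partial_lF$ enters because it measures the correlation of the output with the field $u_l$.

### B. Upper bound on the distortion

The next result turns a nearly constant polynomial into a network. Each of the functions $\operatorname{sgn}(u-\theta)$ and $f_k(u)$ can be given any mean in $(-1,1)$ under a standard Gaussian $u$.

**Proposition 6.** *There is $C=C(p,D)$ such that the following holds for large $K$. Let $1\le r\le\sqrt K$ be an integer and $n=K-r-1$. Let $Q$ be a multilinear polynomial in $n$ variables, not necessarily involving all of them, with*
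$$Q(\boldsymbol\tau)\in2^{-r}\mathbb Z,\qquad |Q(\boldsymbol\tau)-\alpha|\le1/K\qquad\text{for all }\boldsymbol\tau\in\{-1,1\}^n. \tag{4}$$
*Let each of the first $n$ hidden units be of the form $\operatorname{sgn}(u-\theta)$ or $f_k(u)$, with Gaussian mean $m_l\in[-1/2,1/2]$. Let the remaining units be $\operatorname{sgn}(u)$. Then some output unit achieves $\Delta\le C\sqrt\eta$, where*
$$\eta=|Q(\mathbf m)-\alpha|+\sum_{l\le n,\ l\text{ monotonic}}\big(\partial_lQ(\mathbf m)\big)^2 .$$

The proof is in Appendix B. In the applications below, variables absent from $Q$ are assigned units $\operatorname{sgn}(u)$.

## V. TUNING OF THE NETWORK

### A. Exact tuning

**Proof of Theorem 1.** Suppose that $\alpha$ is transcendental and $\delta_K(\alpha)=0$. Then $\alpha=F(\mathbf m)$ for some $F$ and $\mathbf m$ such that, for each $l$, either $m_l=\pm1$ or $\partial_lF(\mathbf m)=0$. In characteristic zero, the derivation $d/d\alpha$ of $\mathbb Q(\alpha)$ extends to a derivation $\mathcal D$ of $\mathbb Q(m_1,\dots,m_K)$. Since $\mathcal D$ vanishes on rationals,
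$$1=\mathcal D\alpha=\sum_l\partial_lF(\mathbf m)\,\mathcal Dm_l=0,$$
a contradiction. Hence $\delta_K(\alpha)>0$, and (2) gives $\Delta_K>0$.

Now let $\alpha$ be algebraic. A suitable multiple $G$ of its minimal polynomial has integer coefficients and satisfies $G'(\alpha)\ge2$. Fix a power of two $t\ge\deg G$. Let $L$ be the power of two in $[K^2,2K^2)$, and write
$$L\alpha=j_0+x_0,\qquad j_0\in\mathbb Z,\quad |x_0|\le1/2. \tag{5}$$
Expand
$$L\,G\Big(\frac{j_0+x}L\Big)=\sum_{i=0}^tg_ix^i .$$
The coefficients $g_i=L^{1-i}G^{(i)}(j_0/L)/i!$ belong to $L^{-t}\mathbb Z$. They are bounded independently of $K$, because $G(\alpha)=0$ and $|j_0/L-\alpha|\le1/(2L)$.

Take variables $a_1,\dots,a_t$, with indices read modulo $t$, and one more variable $\lambda$. Put $e_0=1$ and $e_i(\mathbf a)=t^{-1}\sum_{j=1}^ta_{j+1}\cdots a_{j+i}$. The polynomial
$$Q(\mathbf a,\lambda)=\frac1L\Big[j_0+e_1(\mathbf a)-\lambda\sum_{i=0}^tg_ie_i(\mathbf a)\Big]$$
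is multilinear. At the vertices of the cube it equals $\alpha+O(1/L)$ and lies in $2^{-r}\mathbb Z$, where $2^r=tL^{t+1}$. Thus $r=O(\log K)$, and (4) holds for large $K$.

Choose the means $a_j=x_0$ and $\lambda=1/G'(\alpha)$. At this point
$$Q=\alpha,\qquad \frac{\partial Q}{\partial\lambda}=-G(\alpha)=0,\qquad \frac{\partial Q}{\partial a_j}=\frac{1-\lambda G'(\alpha)}{tL}=0 .$$
Proposition 6 applies with $\eta=0$. ∎

**Proof of Theorem 3.** For arbitrary $\alpha$, use (5) and take $Q=(j_0+a_1)/L$, with $2^r=L$. Let the first hidden unit be $f_k$, with mean $x_0$. Condition (4) holds, and $\eta=0$ because the only nonzero derivative belongs to the non-monotonic unit. ∎

**Proof of Corollary 4.** If $D$ is rational, so is $\alpha$. Suppose next that $R$ is rational and $\alpha$ is algebraic. Then $D=(p-\alpha)/(1-2\alpha)$ is algebraic, and
$$(1-D)\Big(\frac D{1-D}\Big)^D=\frac{2^{R+8/5}}5 .$$
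The Gelfond–Schneider theorem [13] states that $x^y$ is transcendental when $x\ne0,1$ is algebraic and $y$ is algebraic and irrational. Hence $D$ is rational. Write $D=a/c$ in lowest terms and put $a'=c-a>a$. Then
$$a^a\,a'^{\,a'}/c^c=\big(2^{R+8/5}/5\big)^c .$$
The integers $a,a',c$ are pairwise coprime. Raise both sides to a power that makes the exponent of $2$ an integer, and compare odd prime factors. This shows that $a$ and $a'$ are powers of two and that the odd part of $c$ is $5$. So $a=1$, $c$ is odd, and $D=1/5$, contradicting $D<p$. ∎

### B. Tuning with doubly exponential precision

Most of the hidden units will be used to evaluate the polynomial of the following lemma, which is proved in Appendix C.

**Lemma 7.** *Let $J\ge5$, let $P_1,\dots,P_J$ be the first $J$ primes larger than $3$, and put $B=2^{3J/2}P_1\cdots P_J$ and $a_j^*=P_j^{-1/2}$. For every real $X$ there is a multilinear polynomial $V(a_1,\dots,a_J)$ with integer coefficients such that*
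$$|V(\mathbf a^*)-X|\le2^{-2^J},\qquad |\partial_jV(\mathbf a^*)|\le B\,2^{-2^J},\qquad \max_{\{-1,1\}^J}|V-X|\le B^3 .$$

The range of $V$ is too large for (4). We divide it by a large power of two, using $O(\log K)$ further units and creating no new derivative.

**Proof of the upper bound in Theorem 2.** Set
$$\nu=\lceil2\log_2K\rceil,\qquad r=\lceil5\log_2K\rceil,\qquad J=K-r-1-2\nu,\qquad T=2^{2^\nu-1}.$$
Then $2^J\ge2^K/(16K^9)$. Since $\log B=O(K\log K)$ and $T\ge2^{K^2-1}$, we have $T\ge2B^3$ for large $K$.

Write $2^r\alpha=j_0+x_0$ as in (5), and apply Lemma 7 with $X=Tx_0$. At each vertex, $V$ is an integer of modulus at most $T$. Binary expansion gives
$$V(\mathbf a)/T=\sum_{i=0}^{2^\nu-1}\epsilon_i(\mathbf a)2^{-i},\qquad \epsilon_i(\mathbf a)\in\{-1,0,1\}.$$
Extend each $\epsilon_i$ multilinearly. With new variables $v_0,\dots,v_{\nu-1}$, define
$$U(\mathbf a,\mathbf v)=\sum_{i=0}^{2^\nu-1}\epsilon_i(\mathbf a)\prod_{j:\ \text{bit }j\text{ of }i\text{ is }1}v_j,\qquad v_j^*=2^{-2^j}.$$
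Then $U(\mathbf a,\mathbf v^*)=V(\mathbf a)/T$ identically in $\mathbf a$. When all variables lie in $[-1,1]$, both $|U|$ and $|\partial U/\partial v_j|$ are at most $2^\nu$.

The derivatives in $\mathbf v$ are cancelled by Lagrange multipliers. The polynomials
$$\varphi_j(\mathbf v)=v_j-\tfrac12\prod_{i<j}v_i,\qquad 0\le j<\nu,$$
vanish at $\mathbf v^*$. Their Jacobian there is $\mathsf I-\mathsf A$, where $\mathsf A_{ji}=v_j^*/v_i^*$ for $i<j$ and the other entries are zero. For $j\ge1$, row $j$ of $\mathsf A$ has sum at most $j\,2^{-2^{j-1}}\le1/2$. Consequently the solution of
$$4\nu2^\nu\,(\mathsf I-\mathsf A)^{\mathsf T}\boldsymbol\lambda^*=-\nabla_{\mathbf v}U(\mathbf a^*,\mathbf v^*)$$
has $\|\boldsymbol\lambda^*\|_1\le1/2$. Now put
$$Q(\mathbf a,\mathbf v,\boldsymbol\lambda)=2^{-r}\Big[j_0+U(\mathbf a,\mathbf v)+4\nu2^\nu\sum_j\lambda_j\varphi_j(\mathbf v)\Big].$$
This polynomial is multilinear in $K-r-1$ variables. At a vertex, the bracket is an integer within $2^\nu(1+6\nu^2)\le K^3$ of $j_0$. Hence (4) holds.

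All coordinates of $(\mathbf a^*,\mathbf v^*,\boldsymbol\lambda^*)$ lie in $[-1/2,1/2]$. At this point the derivatives in $\mathbf v$ and $\boldsymbol\lambda$ vanish, while $|Q-\alpha|$ and each $|\partial Q/\partial a_j|$ are at most $2^{-2^J}$. Thus $\eta\le2\cdot2^{-2^J}$. For large $K$, Proposition 6 gives
$$\Delta_K\le2C\,2^{-2^K/(32K^9)}\le2^{-2^K/K^{10}}.\qquad∎$$

### C. The limit of tuning

There are only $2^{2^K}$ output units, and each has few nearly critical values. The latter fact is a form of Yomdin's quantitative Sard theorem [14]. To control its dependence on the dimension we use two published bounds. Suppose that the zero set of a real polynomial of degree at most $d$ in $n\ge2$ variables lies in a ball of radius $\varrho$.

- It has at most $d(2d-1)^{n-1}$ connected components [15].
- Two points of one component are joined within it by a path of length at most $\varrho(cd)^n$, where $c$ is an absolute constant [16].

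**Proof of the lower bound in Theorem 2.** Fix $F$ and $0<\gamma\le1$. Let $\mathcal V_F\subset\mathbb R^{3K}$ be given by
$$m_l^2+v_l^2=1,\qquad v_l^2\big(\partial_lF(\mathbf m)\big)^2+w_l^2=\gamma,\qquad 1\le l\le K .$$
It lies in a ball of radius $\sqrt{2K}$. By summing the squares of the equations, we see that it is the zero set of one polynomial of degree at most $4K$.

Along a path in $\mathcal V_F$ we have $|dm_l|=|v_l|\,ds_l$, where $ds_l$ is arc length in the plane $(m_l,v_l)$. If $ds$ is the total arc length, then
$$|dF|\le\sum_l|v_l\,\partial_lF|\,ds_l\le\sqrt{K\gamma}\,ds .$$
By the two bounds above, the values of $F$ on $\mathcal V_F$ are covered by $K^{O(K)}$ intervals of length $K^{O(K)}\sqrt\gamma$.

Suppose $\delta_K(\alpha)\le\gamma$. A minimizing pair $(F,\mathbf m)$ has $(1-m_l^2)(\partial_lF)^2\le\gamma$ for all $l$, so $\mathbf m$ lifts to $\mathcal V_F$. Moreover $\alpha$ is within $\gamma$ of $F(\mathbf m)$. The set of such $\alpha$ therefore has measure at most $2^{2^K}K^{O(K)}\sqrt\gamma$.

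With $\gamma=2^{-3\cdot2^K}$, these measures are summable over $K$. By the Borel–Cantelli lemma, almost every $\alpha$ has $\delta_K(\alpha)>2^{-3\cdot2^K}$ for all large $K$. Substitution in (2) completes the proof. ∎

### D. The committee tree with a non-monotonic output unit

The doubly exponential rate is out of reach of the original architecture. With zero thresholds, the limiting bias is a multiple of $2^{-K}$. With the output unit of [3], it takes at most $K+2$ values. For almost every $\alpha$ and large $K$, the Borel–Cantelli lemma puts these sets at distance at least $2^{-K}K^{-2}$ and $K^{-3}$ from $\alpha$, respectively. By (3), the excess distortions are at least constant multiples of $16^{-K}K^{-8}$ and $K^{-12}$.

For $p=1/2$, the failure of tuning observed in [3] for $2<K\le100$ holds for every $K>2$. Let $S$ be a sum of $K$ fair signs. By (3), saturation requires $\Pr[|S|\le w]=1/2$ for some value $w$ taken by $|S|$. Then $\Pr[|S|\ge w]>1/2$, so Chebyshev's inequality gives $w<\sqrt{2K}$.

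Any odd prime in $[K/2+\sqrt{K/2},\,K]$ now divides every $\binom Kl$ with $|2l-K|\le w$. These coefficients therefore cannot sum to $2^{K-1}$. Such a prime exists for $K\ge30$, because $(n,6n/5)$ contains a prime for every integer $n\ge25$ [17]. By inspection, it also exists for $3\le K<30$, except for $K=4$ and $K=10$. In those cases the central sums are $6,14,\dots$ and $252,672,\dots$, which skip $8$ and $512$.

## VI. CONCLUSION AND DISCUSSION

For $0<D<p\le1/2$ and independent uniform inputs, a finite tree of monotonic hidden units can saturate the Shannon bound exactly when the required output bias is algebraic. For almost every bias, the limit $K\to\infty$ found in [3] is therefore unavoidable, whatever the output unit and thresholds. The approach to that limit can be made doubly exponential, and the required number of units is determined to leading order.

It was conjectured in [2,3] that optimality requires a vanishing Edwards–Anderson parameter. Proposition 5 gives a related rigorous condition: the output must be uncorrelated with every local field. For a monotonic unit, this condition uses up the freedom provided by its threshold. A mirror symmetric unit meets it automatically and keeps its parameter free, which is why one such unit suffices in Theorem 3.

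These are existence results. The value $K_0$ has not been optimized, the output unit is a table with $2^K$ entries, and the encoder is an exhaustive search. It would be interesting to know how the least optimal $K$ depends on the degree and height of $\alpha$.

## APPENDIX A: PROOF OF PROPOSITION 5

### 1. Comparison with a planted model

Let $\mathbb P_0$ be the true law of $(\mathbf x,\mathbf y)$. Let $\mathbb P_1$ be their law when $\mathbf x$ and $\mathbf s$ are uniform and $\mathbf y$ is obtained by sending $\hat{\mathbf y}(\mathbf s)$ through $W$. Put
$$\mathcal L=\frac{d\mathbb P_1}{d\mathbb P_0}=2^{-N}\sum_{\mathbf s}\prod_\mu\frac{W(y^\mu|\hat y^\mu(\mathbf s))}{p(y^\mu)},\qquad \mathcal K=E_1\ln\mathcal L\ge0 .$$
Keep only the best codeword in the sum. Since $\ln(1-D)-\beta D=-H_2(D)\ln2$, we obtain
$$E_0\ln\mathcal L\ge-\beta\,(E_0d_{\min}-MD)+o(M). \tag{A1}$$

Changing one pair $(\mathbf x^\mu,y^\mu)$ changes $\ln\mathcal L$ by at most $\beta+\ln[(1-p)/p]\le2\beta$. Given the planted codeword, these pairs are independent. The conditional law of $\mathcal L$ does not depend on that codeword, because $\mathcal L$ is invariant under flipping one input coordinate for all $\mu$. The bounded differences inequality [18], in its moment generating form, gives
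$$E_0\mathcal L^{1-t}=E_1\mathcal L^{-t}\le\exp\big(-t\mathcal K+t^2\beta^2M/2\big).$$
The choice $t=1$ shows that $\mathcal K\le\beta^2M/2$. Now take $t=\mathcal K/(\beta^2M)\le1/2$. Jensen's inequality yields $E_0\ln\mathcal L\le-\mathcal K^2/(2\beta^2M)$. Together with (A1),
$$\frac{E_0d_{\min}}M-D\ge\frac{(\mathcal K/M)^2}{2\beta^3}-o(1). \tag{A2}$$

### 2. Two bounds on the relative entropy

Let $F^\mu$ be the output unit at position $\mu$. Let $\mathbf m^\mu$ be the exact means of its hidden units at the given $N$, which do not depend on $\mathbf s$.

Under $\mathbb P_1$ the $y^\mu$ are independent, with $\mathbb P_1[y^\mu=1]=p+(1-2D)(F^\mu(\mathbf m^\mu)-\alpha)$. Data processing, Pinsker's inequality and convexity give
$$\frac{\mathcal K}M\ge2(1-2D)^2\Big(\frac1M\sum_\mu|F^\mu(\mathbf m^\mu)-\alpha|\Big)^2. \tag{A3}$$
With (A2), this proves (3).

Next fix $l$. Independence of the blocks and multilinearity give
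$$\kappa_\mu:=E_1[y^\mu u_l^\mu]=2(1-2D)\,\partial_lF^\mu(\mathbf m^\mu)\,E[\tau_l^\mu u_l^\mu],$$
where the fields are those of the planted codeword.

Let $a\le1/2$ be the probability of the rarer value of $\tau=\tau_l^\mu$. The field $u$ is symmetric, so $E[\tau u]$ is $2a$ times the average of $u$ over the top fraction $a$ of its distribution. That average is at least $E|u|$, and $E|u|\ge1/\sqrt3$ by Hölder's inequality and $Eu^4\le3$. Hence $E[\tau u]\ge a\ge(1-(m_l^\mu)^2)/4$, and
$$1\ge|\kappa_\mu|\ge\tfrac12(1-2D)\big(1-(m_l^\mu)^2\big)|\partial_lF^\mu(\mathbf m^\mu)|. \tag{A4}$$

Put $\bar\kappa=M^{-1}\sum_\mu|\kappa_\mu|$ and
$$\Psi=\frac1M\Big\|\sum_\mu\operatorname{sgn}(\kappa_\mu)\,y^\mu\mathbf x_l^\mu\Big\|^2-b ,$$
with $\operatorname{sgn}(0)=1$. By symmetry among the coordinates of a block, $E_1[y^\mu\mathbf x_l^\mu\mid\mathbf s]=\kappa_\mu\mathbf s_l/\sqrt b$. Therefore
$$E_1\Psi=\frac1M\sum_{\mu\ne\mu'}|\kappa_\mu\kappa_{\mu'}|\ge M\bar\kappa^2-1 .$$

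Under $\mathbb P_0$, all coordinates of the summed vectors are independent fair signs. Their normalized sums have even moments no larger than Gaussian ones. For $0\le t\le1/4$ it follows that
$$E_0e^{t\Psi}\le\big[e^{-t}(1-2t)^{-1/2}\big]^b\le e^{2t^2b}.$$
Use the variational inequality $\mathcal K\ge tE_1\Psi-\ln E_0e^{t\Psi}$ with $t=\bar\kappa^2/4$. Since $b\le M$ for large $M$,
$$\mathcal K\ge M\bar\kappa^4/8-1. \tag{A5}$$

For each $\mu$, one of the $K+1$ quantities in the definition of $\delta_K$ is at least $\delta_K$. So one of their averages over $\mu$ is at least $\delta=\delta_K/(K+1)$. Either (A3), or (A4) with (A5), then gives $\mathcal K/M\ge(1-2D)^4\delta^4/128-o(1)$. Substitution in (A2) proves (2). ∎

## APPENDIX B: PROOF OF PROPOSITION 6

### 1. The output unit

Write a hidden configuration as $(\boldsymbol\tau,\mathbf z)\in\{-1,1\}^n\times\{-1,1\}^{r+1}$. Give it the product law $w$ with means $m_l$, where $m_l=0$ for $l>n$. Let $\chi_l$ be the $l$th coordinate, centered and normalized. We write $\hat F(S)$ for the coefficients of $F$ in the orthonormal basis $\chi_S=\prod_{l\in S}\chi_l$. Define
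$$\pi_l=\frac{1-m_l^2}2\in\Big[\frac38,\frac12\Big],\qquad \pi(S)=\prod_{l\in S}\pi_l\prod_{l\notin S}(1-\pi_l).$$

There are $2^r$ pairs $\{\mathbf z,-\mathbf z\}$. Independently for each $\boldsymbol\tau$, choose $2^rQ(\boldsymbol\tau)$ of them uniformly at random. Set $F(\boldsymbol\tau,\mathbf z)=1$ on the chosen pairs and $0$ elsewhere. For every choice, $F$ is even in $\mathbf z$ and its average over $\mathbf z$ is $Q(\boldsymbol\tau)$. Thus
$$A:=E_wF=Q(\mathbf m),\qquad \hat F(\{l\})=\hat Q(\{l\})=\begin{cases}\sqrt{1-m_l^2}\,\partial_lQ(\mathbf m),&l\le n,\\0,&l>n.\end{cases} \tag{B1}$$
We claim that for large $K$ some choice also satisfies
$$\hat F(S)^2\le2\hat Q(S)^2+K2^{r+3}\pi(S)\quad\text{for all }S, \tag{B2}$$
$$\sum_{S\ni l}\hat F(S)^2\ge\alpha/16\quad\text{for all }l. \tag{B3}$$

For (B2), write $\hat F(S)=\sum_{\boldsymbol\tau}w(\boldsymbol\tau)\chi_{S\cap[n]}(\boldsymbol\tau)X_{\boldsymbol\tau}$. The $X_{\boldsymbol\tau}\in[-1,1]$ are independent, the sum has mean $\hat Q(S)$, and the squares of the coefficients add up to $2^{r+1}\pi(S)$. By Hoeffding's inequality, $|\hat F(S)-\hat Q(S)|^2>K2^{r+2}\pi(S)$ has probability at most $2e^{-K}$. Hence (B2) fails with probability at most $2(2/e)^K$.

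For (B3), let $I_l$ be the $w$-probability that flipping coordinate $l$ changes $F$. The sum in (B3) equals $(1-m_l^2)I_l/4\ge3I_l/16$. The values of $F$ at neighboring points are independent or negatively correlated, so for large $K$
$$E\,I_l\ge2(\alpha-1/K)(1-\alpha-1/K)\ge2\alpha/3 .$$
A new choice at one $\boldsymbol\tau$ changes $I_l$ by at most $4w(\boldsymbol\tau)$, and $\sum_{\boldsymbol\tau}w(\boldsymbol\tau)^2\le(5/8)^n$. By bounded differences, all $I_l$ exceed $\alpha/3$ with probability tending to one, uniformly in $Q$ and $\mathbf m$. This proves the claim, and we fix such an $F$.

### 2. Correlation between two codewords

Let $\mathbf s,\mathbf s'$ have block overlaps $q_l=\mathbf s_l\cdot\mathbf s_l'/b$. As $b\to\infty$, the joint law of their $l$th hidden outputs is, up to $o(1)$, the one obtained from standard Gaussian fields of correlation $q_l$. The error is uniform in $q_l$. Indeed, the central limit theorem applies along any sequence on which $q_l$ converges, and the jumps of the transfer functions have Gaussian measure zero.

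Let $\rho_l$ be the correlation coefficient of the two hidden outputs at Gaussian correlation $|q_l|$. By the Hermite expansion, it bounds the modulus of the coefficient at $q_l$. The same expansion gives $0\le\rho_l\le|q_l|$, and $\rho_l\le q_l^2$ for the even function $f_k$.

We also need a bound near $|q_l|=1$. A threshold unit with $|m_l|\le1/2$ has $|\theta|<1$. The probability that both fields exceed $\theta$ has derivative $e^{-\theta^2/(1+q)}/(2\pi\sqrt{1-q^2})$ in their correlation $q$. Integrating, and using $H_2(x)\le2\sqrt{x(1-x)}$, we get
$$1-\rho_l\ge\frac2{\pi e}\arccos|q_l|\ge\frac15H_2\Big(\frac{1-q_l}2\Big). \tag{B4}$$
Borell's theorem [19] states that, at nonnegative correlation, half-lines maximize the probability that both fields lie in a set of given Gaussian measure. So (B4) holds for $f_k$ as well.

The limiting covariance of the two values of $F$ is at most
$$\Gamma=\sum_{S\ne\emptyset}\hat F(S)^2\prod_{l\in S}\rho_l .$$
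Put
$$h=\frac1K\sum_lH_2\Big(\frac{1-q_l}2\Big),\qquad \mathcal E_S=\sum_{l\in S}(1-\rho_l),\qquad \mathcal E=\mathcal E_{[K]}\ge\frac{Kh}5 .$$

By concavity, $1-\prod_{l\in S}\rho_l\ge1-e^{-\mathcal E_S}\ge(\mathcal E_S/\mathcal E)(1-e^{-\mathcal E})$ when $\mathcal E>0$. Sum this with weights $\hat F(S)^2$ and use (B3):
$$A(1-A)-\Gamma\ge\frac\alpha{16}(1-e^{-\mathcal E})\ge\frac\alpha{32}\min\{1,Kh/5\}. \tag{B5}$$
The case $\mathcal E=0$ is trivial.

For a second bound on $\Gamma$, note that (4) gives $\sum_{S\ne\emptyset}\hat Q(S)^2\le K^{-2}$. By (B1), the sets of size one contribute at most $\eta+K^{-2}\|\mathbf q\|^2$. For larger sets, $\prod_{l\in S}\rho_l\le\|\mathbf q\|^2$, and
$$\sum_{|S|\ge2}\pi(S)\prod_{l\in S}\rho_l\le\sum_{l<l'}\rho_l\rho_{l'}\prod_{j\ne l,l'}\big[1-\pi_j(1-\rho_j)\big]\le K\|\mathbf q\|^2e^{1-3Kh/40}.$$
Pinsker's inequality gives $\|\mathbf q\|^2\le2K(1-h)$. Using (B2) and $r\le\sqrt K$, we obtain
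$$\Gamma\le\eta+(1-h)\Big[\frac6K+K^3\,2^{\sqrt K+4}\,e^{1-3Kh/40}\Big]. \tag{B6}$$

### 3. The second moment

Consider the joint law in which $\hat y=1$ has probability $\alpha$ and $y$ is drawn from $W(\cdot|\hat y)$. Its mutual information is $I=R\ln2$. Fix a sequence of joint types converging to it, and let $\mathcal N$ count the codewords for which $(\mathbf y,\hat{\mathbf y}(\mathbf s))$ has the chosen type. Counting types gives
$$E\mathcal N=\exp\big(-M\,\mathrm{KL}(\alpha\|A)+o(M)\big)\ge e^{-C'\eta M-o(M)}, \tag{B7}$$
where KL is the binary relative entropy and $C'=C'(p,D)$.

For two codewords with output values $F,F'$ at a given position, put
$$\omega=\frac{W(y|\hat y)}{p(y)}=1+\frac{(1-2D)\,y}{p(y)}(F-\alpha),$$
and define $\omega'$ likewise. Since $y$ is independent of the inputs,
$$E\,\omega\omega'=1+c_1E(F-\alpha)(F'-\alpha),\qquad E\sqrt{\omega\omega'}=1-\frac{c_2}2\Pr[F\ne F'],$$
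where $c_1=(1-2D)^2/[p(1-p)]$ and $c_2=2-4\sqrt{D(1-D)}>0$. Up to a uniform $o(1)$, these expectations are at most $1+c_1(\Gamma+\eta)$ and $1-c_2[A(1-A)-\Gamma]$, respectively.

If both codewords are counted by $\mathcal N$, then $\prod_\mu\omega^\mu=\prod_\mu\omega'^\mu=e^{MI+o(M)}$. Apply Markov's inequality to $\prod_\mu\omega^\mu\omega'^\mu$ and to its square root. There are at most $2^{N(1+h)}$ pairs with overlaps $\mathbf q$, and polynomially many values of $\mathbf q$. Hence
$$\frac{\ln E\mathcal N^2}M\le\max_{\mathbf q}\min\Big\{c_1(\Gamma+\eta)-I(1-h),\ \ Ih-c_2[A(1-A)-\Gamma]\Big\}+o(1).$$

Let $h_0=c_2\alpha/(32I)$. If $h\le h_0$ and $K\ge5/h_0$, the second entry is nonpositive by (B5). If $h>h_0$ and $K$ is large, the bracket in (B6) is at most $I/c_1$, so the first entry is at most $2c_1\eta$. Together with (B7),
$$\Pr[\mathcal N>0]\ge\frac{(E\mathcal N)^2}{E\mathcal N^2}\ge e^{-2(C'+c_1)\eta M-o(M)}.$$

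On this event $d_{\min}\le M(D+o(1))$. Changing one pair $(\mathbf x^\mu,y^\mu)$ changes $d_{\min}$ by at most one, so $\Pr[d_{\min}\le E\,d_{\min}-tM]\le e^{-2t^2M}$ for $t>0$. Comparing the two probabilities gives $\Delta\le\sqrt{(C'+c_1)\eta}$. ∎

## APPENDIX C: PROOF OF LEMMA 7

We use a classical property of lattices of algebraic integers, familiar from Frolov's cubature rules [20]: they meet every axis-parallel box of sufficiently large volume. We derive it with the constant that we need.

Put $n=2^J$, $P_S=\prod_{j\in S}P_j$ and $P_*=P_1\cdots P_J$, so that $B=n^{3/2}P_*$. The numbers $\sqrt{P_S}$ are linearly independent over $\mathbb Q$, and their integer combinations form a ring $\mathcal O$. Each $\sigma\in\{-1,1\}^J$ defines an automorphism
$$\xi=\sum_Sz_S\sqrt{P_S}\ \longmapsto\ \xi^\sigma=\sum_Sz_S\,\sigma_S\sqrt{P_S},\qquad \sigma_S=\prod_{j\in S}\sigma_j .$$
The vectors $(\xi^\sigma)_\sigma$ form a lattice in $\mathbb R^n$ with an orthogonal basis of lengths $\sqrt{nP_S}$. Its covolume is at most $(nP_*)^{n/2}$. Rounding coefficients shows that every vector is within $n\sqrt{P_*}$ of the lattice in the maximum norm.

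Set $w_\sigma=2^{-n}$ for the $J+1$ vectors $\sigma$ with at most one negative entry, and $w_\sigma=B^2$ for the others. Since $B\ge2^{3J}$ and $n-2J-2\ge n/2$ for $J\ge5$,
$$\prod_\sigma w_\sigma=B^n\,B^{n-2J-2}\,2^{-n(J+1)}\ge B^n .$$
The numbers $w_\sigma/(n\sqrt{P_*})$ thus have product at least the covolume. By Minkowski's theorem, there is a nonzero $\zeta\in\mathcal O$ with $|\zeta^\sigma|\le w_\sigma/(n\sqrt{P_*})$ for all $\sigma$. No $\zeta^\sigma$ is zero.

Choose $\xi_0\in\mathcal O$ with $|\xi_0^\sigma-X/\zeta^\sigma|\le n\sqrt{P_*}$ for all $\sigma$. Then $\xi=\zeta\xi_0$ satisfies
$$|\xi^\sigma-X|\le w_\sigma\qquad\text{for all }\sigma .$$

Write $\xi=\sum_Sz_S\sqrt{P_S}$ and define $V(\mathbf a)=\sum_Sz_SP_S\prod_{j\in S}a_j$. Then $V(\sigma_1a_1^*,\dots,\sigma_Ja_J^*)=\xi^\sigma$, which gives the first bound of the lemma. If $\sigma$ has its only negative entry at $j$, multilinearity gives
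$$|\partial_jV(\mathbf a^*)|=\frac{|\xi-\xi^\sigma|}{2a_j^*}\le\sqrt{P_j}\,2^{-n}\le B\,2^{-n}.$$
Finally, the coefficient of $\prod_{j\in S}a_j$ in $V-X$ is $\sqrt{P_S}\,n^{-1}\sum_\sigma\sigma_S(\xi^\sigma-X)$, whose modulus is at most $\sqrt{P_*}B^2$. Summing the $n$ coefficients gives $|V-X|\le B^3$ at every vertex. ∎
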